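# On the Price of Gradient Access in Tensor PCA: Tight Query Bounds Down to the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient evaluations are needed for tensor principal component analysis. The input is $Y=\lambda\theta^{\otimes p}+W$, where $\theta\in\mathbb R^n$ is a unit vector and $W$ is Gaussian noise. An algorithm may evaluate the exact gradient of $v\mapsto\langle Y,v^{\otimes p}\rangle$ at adaptively chosen points, and it has unlimited computation. For $p=3$, recovering $\theta$ takes $\widetilde\Theta(n^4/\lambda^4)$ evaluations. For every even $p\ge4$, it takes $\widetilde\Theta(n^{p-1}/\lambda^2)$. Up to logarithmic factors, both results hold from $\lambda=n^{(p-1)/2}$, where power iteration succeeds, down to $\lambda=n^{p/4}$, the conjectured limit of polynomial-time algorithms. For odd $p\ge5$, the second rate holds down to $n^{(p+1)/4}$. The order-three lower bound must deal with algorithms that acquire far more information about $\theta$ than they can use. We absorb most of this information into a reference experiment with a well-concentrated posterior, and control the remainder by a truncated change of measure.

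## 1 Introduction

A recurring question in high-dimensional learning is whether gradient methods can match the best efficient estimators on non-convex problems. Tensor PCA [14] is a standard test case. One observes $Y=\lambda\theta^{\otimes p}+W$ and estimates $\theta$ by maximizing the random polynomial $\langle Y,v^{\otimes p}\rangle$ over the sphere. The maximizer is accurate once $\lambda\gg\sqrt n$. Spectral and sum-of-squares methods succeed at about $n^{p/4}$, which is believed to be the limit for polynomial time [10, 11, 17]. Power iteration and Langevin dynamics from a random start need roughly $n^{(p-1)/2}$ [4, 14, 18].

These negative results concern particular dynamics. Other gradient methods do better. Averaging the gradient over many points smooths the landscape and reaches $n^{p/4}$ [2, 5], and $O(n^{p-1})$ gradients reveal all of $Y$. The question is therefore quantitative:

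> At a given signal strength, how many gradients does the best possible algorithm need? Could an adaptive method reach the spectral threshold with only a few?

We answer this for order three and for all even orders, throughout the range where efficient recovery is known. Up to logarithms, $T$ gradients lower the threshold $n^{(p-1)/2}$ by a factor of exactly $T^{1/4}$ when $p=3$, and exactly $T^{1/2}$ when $p\ge4$ is even. Reaching the spectral threshold costs $\widetilde\Theta(n)$ gradients in the first case and $\widetilde\Theta(n^{p/2-1})$ in the second. The lower bounds allow arbitrary adaptivity, exact arithmetic and unlimited computation. The matching algorithms run in polynomial time.

### 1.1 Proof Techniques

Put $\beta=\lambda^2/n^{p-1}$. A gradient at a random point carries about $\beta$ nats of information on $\theta$. Exact answers can be combined, for example into finite differences or partial traces, so the information in $T$ gradients need not be additive. A dimension count shows that it is nevertheless $O(\beta T)$ for any fixed set of queries. This gives an $\Omega(1/\beta)$ lower bound at every order.

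For $p=3$ the truth is $1/\beta^2$. An algorithm with $T\gg1/\beta$ queries can find a weakly informative direction and concentrate its later queries around it. It then collects on the order of $(\beta T)^2$ nats, although its estimate does not improve. A bound on total information cannot detect this.

We therefore track the directions in which the queries concentrate. For each such direction $f$, we reveal $\langle f,\theta\rangle$ and an entire matrix slice of an auxiliary spiked tensor. This gives away a great deal of information, but the resulting posterior is a small quadratic tilt of the uniform measure on a sphere, so it is well concentrated. What remains of the measurements is spread over many directions and carries little information. A truncated likelihood ratio then transfers the conclusion to the original experiment.

### 1.2 Related Work

**Local methods for tensor PCA.** Montanari and Richard [14] introduced the model and predicted the threshold for power iteration. Wu and Zhou [18] give a sharp analysis of that method. Ben Arous, Gheissari and Jagannath [4] treat gradient flow and Langevin dynamics. Closest to our question, Biroli, Cammarota and Ricci-Tersenghi [5] study, heuristically and numerically, the benefit of averaging gradients over replicas. We know of no previous tradeoff between signal strength and number of gradients that holds for all adaptive algorithms when $p\ge3$.

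**Partial traces and smoothing.** Our algorithms adapt the partial traces of Hopkins et al. [10] and the smoothing methods of [2, 5, 7]. We restrict the trace to a subspace whose dimension is set by the query budget. Our main contribution is the lower bounds.

**Lower bounds in restricted models.** Tensor PCA has been studied under sum-of-squares [11], statistical queries [8], and limits on memory and communication [9]. Those results measure other resources. Celentano, Montanari and Wu [6] bound the error of first-order methods for matrix and regression problems after a constant number of iterations.

**Exact-query lower bounds.** Simchowitz, El Alaoui and Recht [15, 16] prove logarithmic query lower bounds in the matrix case $p=2$. Our Lemma 5.5 is a stopping-time form of their truncated $\chi^2$ inequality, and we orthogonalize measurements as they do. Meyer, Swartworth and Woodruff [13] prove lower bounds for Kronecker-structured queries that grow with the tensor order, under a conditioning assumption on the queries. We fix the order and make no such assumption.

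## 2 Statement of Main Results

Let $\mathrm{Sym}^p$ be the space of symmetric order-$p$ tensors on $\mathbb R^n$, and let $\mathrm{Sym}(\cdot)$ be the orthogonal projection onto it. We write $A[v_1,\dots,v_r]$ for the contraction of $A$ with $r$ vectors. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices and tensors), and $\|\cdot\|_{\rm op}$ is the operator norm. The standard basis is $e_1,e_2,\dots$. The constants $c,C$ and those hidden by $\lesssim$ depend only on $p$. We assume throughout that $n$ exceeds a constant depending on $p$.

**Definition 2.1 (Spiked tensor).** Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$, and let $W$ be an independent standard Gaussian vector in $\mathrm{Sym}^p$. The input is $Y=\lambda\theta^{\otimes p}+W$.

**Definition 2.2 (Query model).** A *gradient query* at $v\in\mathbb R^n$ returns the vector $Y[v,\dots,v]=\frac1p\nabla\langle Y,v^{\otimes p}\rangle$. Each query, and the final unit vector $\hat\theta$, may be any measurable function of earlier answers and a random seed. Let $\mathsf{Grad}_p(n,\lambda)$ be the least number of queries with which some algorithm achieves $|\langle\hat\theta,\theta\rangle|\ge0.9$ with probability at least $2/3$.

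**Example 2.1.** The model contains power iteration, approximate message passing, discretized Langevin dynamics and averaged gradient descent. By polarization, any contraction $Y[v_1,\dots,v_{p-1}]$ can be computed from $2^{p-1}$ gradients. Methods based on Hessian-vector products are therefore covered as well.

### 2.1 Gradient Queries

**Theorem 2.1 (Order three).** For $\sqrt n\le\lambda\le n$,
$$\mathsf{Grad}_3(n,\lambda)\ge \frac{c\,n^4}{\lambda^4\log^4 n}.$$
If also $\lambda\ge Cn^{3/4}\log n$, a polynomial-time algorithm succeeds with $Cn^4\lambda^{-4}\log^3n$ queries.

**Theorem 2.2 (Higher orders).** For $p\ge4$ and $0<\lambda\le n^{(p-1)/2}$,
$$\mathsf{Grad}_p(n,\lambda)\ge \frac{c\,n^{p-1}}{\lambda^2}.$$
If also $\lambda\ge Cn^{\lceil p/2\rceil/2}\log n$, a polynomial-time algorithm succeeds with $Cn^{p-1}\lambda^{-2}\log^3n$ queries.

**Corollary 2.3.** For every $p\ge3$, recovery with $n^{o(1)}$ gradient queries requires $\lambda\ge n^{(p-1)/2-o(1)}$.

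### 2.2 Hessian Queries

For $p=3$, define $\mathsf{Hess}_3(n,\lambda)$ in the same way, but let a query at $v$ return the whole matrix $Y[v]$.

**Theorem 2.4.** For $C\sqrt n\le\lambda\le n$, we have $\mathsf{Hess}_3(n,\lambda)=\Theta(n^2/\lambda^2)$.

Where Theorem 2.1 is tight, the gradient complexity is thus the square of the Hessian complexity, up to logarithms. The algorithm for Theorem 2.4 uses exhaustive search.

## 3 Reduction to Scalar Measurements

We use the normalization
$$x=\sqrt n\,\theta,\qquad \sigma=\lambda n^{-p/2},\qquad \beta=\sigma^2n=\lambda^2/n^{p-1},$$
so that $Y=\sigma x^{\otimes p}+W$. For lower bounds we may fix the seed, making the algorithm deterministic. The next fact follows from rotation invariance by induction.

**Lemma 3.1.** Let $G$ be a standard Gaussian vector. Let $c_1,\dots,c_N$ be orthonormal, with $c_i$ determined by $(\langle c_j,G\rangle)_{j<i}$. Then the $\langle c_i,G\rangle$ are i.i.d. standard normal. Given them, the component of $G$ orthogonal to the $c_i$ is standard Gaussian on that subspace.

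A query at $v_t$ reveals the inner products of $Y$ with the $n$ tensors $\mathrm{Sym}(v_t^{\otimes(p-1)}\otimes e_a)$. Apply Gram–Schmidt to these tensors in order, recording a zero whenever one is dependent. An algorithm with $T$ queries then becomes a sequence of $N=nT$ measurements
$$y_i=\sigma\langle A_i,x^{\otimes p}\rangle+\xi_i. \tag{1}$$
The $A_i$ are mutually orthogonal, have norm zero or one, and are functions of $y_{<i}$. When $A_i=0$, we let $y_i$ be a dummy standard normal. By Lemma 3.1, the $\xi_i$ are i.i.d. standard normal and independent of $x$.

Any values for orthonormal measurements are consistent with some tensor. Hence the $v_t$, the $A_i$ and $\hat\theta$ are defined for every real sequence $y$. In particular, we can run the algorithm on data not distributed as (1).

## 4 A First Pass: an $\Omega(1/\beta)$ Bound at Every Order

**Lemma 4.1.** Fix $v_1,\dots,v_T$, and let $A_1,\dots,A_N$ be the resulting tensors. Then
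$$\mathbb E_x\sum_i\langle A_i,x^{\otimes p}\rangle^2\le(2p-1)!!\,nT.$$

*Proof.* For $q\ge1$ let
$$\mathcal V_q=\mathrm{span}\{\mathrm{Sym}(v_t^{\otimes(q-1)}\otimes w):t\le T,\ w\in\mathbb R^n\},$$
which has dimension at most $nT$. Contraction with a vector maps $\mathcal V_q$ into $\mathcal V_{q-1}$ for $q\ge 2$. Therefore $\mathcal V_p\subseteq\mathcal V_{p-r}\otimes(\mathbb R^n)^{\otimes r}$ for $2r\le p$.

Let $\mathrm{tr}^r$ contract the last $r$ slots of a tensor against its first $r$ slots. Take an orthonormal basis $(B_b)$ of $\mathcal V_{p-r}$. The map $\mathrm{tr}^r$ sends $B_b\otimes e_{a_1}\otimes\dots\otimes e_{a_r}$ to $B_b[e_{a_1},\dots,e_{a_r}]$. Its squared Hilbert–Schmidt norm on $\mathcal V_{p-r}\otimes(\mathbb R^n)^{\otimes r}$ is thus $\sum_b\|B_b\|^2\le nT$. Restricting to $\mathcal V_p$ gives
$$\sum_i\|\mathrm{tr}^rA_i\|^2\le nT.$$

For $g\sim\mathcal N(0,I_n)$, Wick's formula writes $\mathbb E\langle A_i,g^{\otimes p}\rangle^2$ as a sum over $(2p-1)!!$ pairings. A pairing with $r$ pairs inside each copy of $A_i$ contributes $\|\mathrm{tr}^rA_i\|^2$. Replacing $g$ by $x$ multiplies the expectation by $n^p/\mathbb E\|g\|^{2p}\le1$. ∎

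*Proof of the lower bound in Theorem 2.2.* Let $\mathbf P$ be the law of $(x,y)$ under (1). Let $\mathbf P_0$ be the law under which $y$ is standard Gaussian and independent of $x$. Under $\mathbf P_0$ the queries are independent of $x$, so the chain rule and Lemma 4.1 give
$$\mathrm{KL}(\mathbf P_0\|\mathbf P)=\frac{\sigma^2}2\,\mathbb E_{\mathbf P_0}\sum_i\langle A_i,x^{\otimes p}\rangle^2\lesssim\beta T.$$
The success probability under $\mathbf P_0$ is $O(1/n)$. By Pinsker's inequality, it is $O(1/n+\sqrt{\beta T})$ under $\mathbf P$. ∎

## 5 A Sharper Lower Bound for Order Three

Let $p=3$ and $L=1+\lceil3\log_2n\rceil$.

**Proposition 5.1.** There is an absolute constant $c_*>0$ with the following property. Suppose that $0<s\le n/4$ and $\beta L^2s\le c_*$. Then every algorithm with $T\le s^2/256$ gradient queries satisfies
$$\Pr\big[\langle\hat\theta,\theta\rangle^2>s/n\big]\le2e^{-s/512}.$$

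The lower bound in Theorem 2.1 follows by taking $s=c_*/(\beta L^2)$, which is at most $n/4$ when $\lambda\ge\sqrt n$. If this $s$ is bounded by a constant, the claim follows because at least one query is needed.

### 5.1 A Reference Experiment

A *slice algorithm* interacts with $Y'=\sigma'x^{\otimes3}+W'$, where $W'$ is standard Gaussian in $\mathrm{Sym}^3$. It adaptively requests unit vectors $f$, and for each it receives both $Y'[f]$ and $\langle f,x\rangle$.

**Definition 5.1.** A probability measure on the sphere of radius $\sqrt n$ is *$s$-tame* if $\|\mathbb Ex\|^2\le2s$ and every locally Lipschitz $F$ satisfies
$$\mathrm{Var}\,F\le4\,\mathbb E|\nabla F|^2,\qquad \|F-\mathbb EF\|_{L^q}\le C_1\sqrt q\,\big\||\nabla F|\big\|_{L^q}\quad(q\ge2). \tag{2}$$
Here $|\nabla F|$ is the local Lipschitz constant, and $C_1$ is an absolute constant fixed in Appendix A.

**Proposition 5.2 (Slices leave the posterior tame).** There is an absolute $\delta_0>0$ with the following property. Let $128\le s\le n/4$ and $\sigma'^2ns\le\delta_0$, and consider a slice algorithm making at most $s/128$ requests. There is a $\sigma$-field $\mathcal F$ containing its seed and transcript such that, on an $\mathcal F$-measurable event of probability at least $1-2e^{-s/128}$:

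1. the projection of $x$ onto the span of the requests has squared norm at most $s$;
2. the conditional law of $x$ given $\mathcal F$ is $s$-tame.

Under a tame measure, cubic measurements that are spread over many directions are small with overwhelming probability.

**Lemma 5.3.** Let $2\le s\le n$ and $R_1,\dots,R_N\in\mathrm{Sym}^3$. Write $R_c=\sum_ic_iR_i$. Suppose that, for all unit vectors $c\in\mathbb R^N$ and $v\in\mathbb R^n$:

- (R1) $\|R_c\|\le L$;
- (R2) $\sum_i\|R_i[v]\|^2\le2L^2ns$;
- (R3) $\sum_i\|R_i\|^2\le ns^2$;
- (R4) $\mathrm{rank}\,R_c[v]\le4s^2$.

If $x$ has an $s$-tame law, then $\sum_i\langle R_i,x^{\otimes3}\rangle^2\le CL^2ns^2$ with probability at least $1-e^{-s}$.

We prove these two results in Appendices A and B.

### 5.2 Splitting the Measurements

Fix $s$ and $T$ as in Proposition 5.1. We may assume $s\ge256$, since otherwise its bound exceeds one. Note that $N=nT\le n^3$.

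We build subspaces $\{0\}=H_1\subseteq H_2\subseteq\cdots$ of heavily queried directions. Let $P_i$ be the projection onto $H_i^\perp$, and set
$$R_i=P_i^{\otimes3}A_i,\qquad B_i=A_i-R_i.$$
To form $H_{i+1}$, start from $H_i$. As long as some unit vector $f$ orthogonal to the current subspace satisfies
$$\sum_{j\le i}\|R_j[f]\|^2>ns,$$
add it to the subspace. The objects $H_i,R_i,B_i$ are functions of $y_{<i}$.

The added vectors are orthonormal, and $\sum_j\|R_j\|^2\le nT$. So the final subspace $H$ satisfies
$$\dim H\le T/s\le s/256. \tag{3}$$

Because $P_i$ varies with $i$, the $R_i$ need not be orthogonal. The classical dyadic bound for triangular truncation (see [12]) limits the loss to a logarithm.

**Lemma 5.4.** Let $N\le n^3$, let $Q_1\succeq\dots\succeq Q_N$ be orthogonal projections, and let $D_1,\dots,D_N$ be linear maps. Suppose that $\sum_{j\le i}\|D_jv\|^2\le\kappa\|v\|^2$ for every $i$ and every $v$ in the range of $Q_i$. Then, for all $v$,
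$$\sum_i\|D_iQ_iv\|^2\le\kappa L^2\|v\|^2.$$

*Proof.* Put $Q_{N+1}=0$ and $v_a=(Q_a-Q_{a+1})v$. These vectors are orthogonal, and $Q_iv=\sum_{a\ge i}v_a$.

Partition $\{(i,a):i\le a\le N\}$ into at most $L$ families of rectangles $I\times J$. One family consists of the diagonal points. Each other family consists of the products (left half) $\times$ (right half) of the dyadic intervals of one length.

Every rectangle has $\max I\le\min J$, so the hypothesis gives
$$\sum_{i\in I}\Big\|D_i\sum_{a\in J}v_a\Big\|^2\le\kappa\sum_{a\in J}\|v_a\|^2.$$
Within a family, the sets $I$ are disjoint and so are the sets $J$. Each family therefore contributes norm at most $\sqrt\kappa\|v\|$ to $(D_iQ_iv)_i$. The triangle inequality finishes the proof. ∎

We now check that (R1)–(R4) hold for every sequence $y$.

- For (R1), apply Lemma 5.4 on $\mathrm{Sym}^3$ with $Q_i=P_i^{\otimes3}$, $D_i=\langle A_i,\cdot\rangle$ and $\kappa=1$, and take adjoints.
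- For (R2), apply it on $\mathbb R^n$ with $Q_i=P_i$ and $D_iv=R_i[v]=R_i[P_iv]$. The construction of $H_i$ allows $\kappa=ns+1$.
- Condition (R3) holds because $N\le ns^2$.
- For (R4), let $z,z'$ be orthogonal to $H$ and to all query points $v_t$. Then $R_i[v,z,z']=A_i[P_iv,z,z']=0$, since $A_i$ is a combination of tensors $\mathrm{Sym}(v_t\otimes v_t\otimes w)$. The form $R_c[v]$ thus vanishes on a subspace of codimension at most $T+\dim H$. Its rank is at most $2(T+\dim H)\le4s^2$.

**The split experiment.** We simulate (1) from two sources. Let $\alpha=1/(4L)$ and $\sigma'=\sigma/\alpha$. The first source is $Y'=\sigma'x^{\otimes3}+W'$. The second is
$$y_i'=\mu_i+\xi_i',\qquad \mu_i=2\sigma\langle R_i,x^{\otimes3}\rangle, \tag{4}$$
where the $\xi'_i$ are fresh standard normals.

By (R1), the Gram matrix of the $B_i$ has operator norm at most $(L+1)^2\le4L^2$. Hence
$$\tfrac34I-\alpha^2\big(\langle B_i,B_j\rangle\big)_{i,j}\succeq\tfrac12I.$$
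Let $\Gamma$ be the lower-triangular Cholesky factor of this matrix. Its $i$-th row $\Gamma_i$ depends only on $B_1,\dots,B_i$. With an independent $\omega\sim\mathcal N(0,I_N)$, we give the algorithm the answers
$$y_i=\alpha\langle B_i,Y'\rangle+\tfrac12y'_i+\langle\Gamma_i,\omega\rangle. \tag{5}$$

The signal in (5) is $\sigma\langle A_i,x^{\otimes3}\rangle$. The noise is the inner product of $(W',\xi',\omega)$ with $(\alpha B_i,\frac12e_i,\Gamma_i)$. These vectors are orthonormal, and the $i$-th is determined by $y_{<i}$. By Lemma 3.1, applied conditionally on $x$, the pair $(x,y)$ has exactly the law (1).

Call this experiment $\mathbf P$. Let $\mathbf Q$ be the same experiment with (4) replaced by $y'_i=\xi'_i$.

### 5.3 Changing the Measure

Let $J=\sum_{i\le N}\mu_i^2$, with $\mu_i$ defined by the formula in (4) under either measure. The following truncation argument follows [15].

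**Lemma 5.5.** For every event $E$ and every $b>0$,
$$\mathbf P\big[E\cup\{J>b\}\big]\le e^{b/2}\,\mathbf Q\big[E\cup\{J>b\}\big]^{1/2}.$$

*Proof.* Let $\mathcal G_i$ be generated by $x,Y',\omega$ and $y'_1,\dots,y'_i$. Since $\mu_i$ is $\mathcal G_{i-1}$-measurable,
$$\tau=\max\Big\{0\le i\le N:\sum_{j\le i}\mu_j^2\le b\Big\}$$
is a stopping time. The event in question equals $\{\tau<N\}\cup(E\cap\{\tau=N\})$, so it belongs to $\mathcal G_\tau$.

On $\mathcal G_\tau$, the likelihood ratio $d\mathbf P/d\mathbf Q$ is $Z=\exp\sum_{i\le\tau}(\mu_iy'_i-\mu_i^2/2)$. We have
$$Z^2\le e^b\exp\sum_{i\le\tau}(2\mu_iy'_i-2\mu_i^2),$$
and the last exponential has $\mathbf Q$-mean one. Apply Cauchy–Schwarz. ∎

*Proof of Proposition 5.1.* The tensor $B_i$ is a sum of tensors that each have a slot in $H_i$. So $\langle B_i,Y'\rangle$ can be computed from the slices of $Y'$ along a basis of $H_i$.

Under $\mathbf Q$, the pair $(y',\omega)$ is independent of $(x,Y')$. The whole run is therefore a slice algorithm with seed $(y',\omega)$. It requests each vector added to $H$, and we let it also request $\hat\theta$ at the end. By (3), it makes at most $s/256+1\le s/128$ requests. Moreover, for small enough $c_*$,
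$$\sigma'^2ns=16L^2\beta s\le16c_*\le\delta_0.$$

Apply Proposition 5.2. Except with $\mathbf Q$-probability $2e^{-s/128}$, we have $\langle\hat\theta,x\rangle^2\le s$ and the law of $x$ given $\mathcal F$ is $s$-tame. The $R_i$ are $\mathcal F$-measurable, so Lemma 5.3 applies conditionally. Except with further probability $e^{-s}$, it gives
$$J\le4C\sigma^2L^2ns^2\le4Cc_*s\le s/256,$$
again for small enough $c_*$.

Now use Lemma 5.5 with $E=\{\langle\hat\theta,x\rangle^2>s\}$ and $b=s/256$:
$$\mathbf P[E]\le e^{s/512}\big(3e^{-s/128}\big)^{1/2}\le2e^{-s/512}.\qquad∎$$

## 6 Matching Algorithms

Let $\Pi_m$ be the projection onto the first $m$ coordinates. We use two standard estimates. First, for an absolute $c_0>0$ and each $1\le m\le n$,
$$\Pr\big[\|\Pi_m\theta\|^2\ge c_0m/n\big]\ge0.99. \tag{6}$$
Second, for $p=3$, a net argument gives an absolute $C_0$ such that
$$\Pr\Big[\sup_{\|u\|=\|v\|=\|w\|=1}|W[u,v,w]|\le C_0\sqrt n\Big]\ge1-e^{-n}. \tag{7}$$

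### 6.1 Upper Bounds in Theorems 2.1 and 2.2

**Independent copies.** Let $K=\lceil2\log_2n\rceil$. The algorithm draws independent standard Gaussian tensors $G_1,\dots,G_K$ with average $\bar G$, and sets
$$Y_k=Y+\sqrt K(G_k-\bar G).$$
Computing covariances shows that $Y_k=\lambda\theta^{\otimes p}+\sqrt K\,W_k$, with the $W_k$ independent and standard Gaussian. A gradient of $Y_k$ costs one gradient of $Y$. Step $k$ of the algorithm uses only $Y_k$.

**One step.** Given a unit vector $u$, choose $m\le n$ and integers $j,r\ge0$ with $j+2r=p-1$. Compute
$$w=\sum_{a_1,\dots,a_r\le m}Y_k[\underbrace{u,\dots,u}_{j},e_{a_1},e_{a_1},\dots,e_{a_r},e_{a_r}],\qquad u^+=w/\|w\|.$$
This costs at most $2^{p-1}m^r$ gradients.

Write $S(u)=n\langle u,\theta\rangle^2$. Given $u$ and $\theta$, we have $w/\sqrt{Km^r}=a\theta+g$, where $g$ is centered Gaussian with covariance at most $I$. On the event in (6),
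$$a^2=\frac{\lambda^2\langle u,\theta\rangle^{2j}\|\Pi_m\theta\|^{4r}}{Km^r}\ge\frac{c_0^{2r}\beta m^r}{K}\,S(u)^j. \tag{8}$$

With probability $1-o(1)$, all $K$ steps have $|\langle g,\theta\rangle|\le2\sqrt{\log n}$ and $\|g\|\le2\sqrt n$. In that case:

- if $a^2\ge16\log n$, then $S(u^+)\ge\min(a^2,n)/36$;
- if $a^2\ge10^4n$, then $|\langle u^+,\theta\rangle|\ge0.9$.

Suppose that $S(u)\ge c_0$ initially, and that every step has
$$a^2\ge\Lambda\,S(u)\log n \tag{9}$$
for a large constant $\Lambda$. Then $S$ at least doubles at each step until it reaches $n/36$, and every later step has overlap at least $0.9$. So $K-1$ steps suffice. It remains to arrange (9). In both cases below, $\beta\le1$.

**The case $p\ge4$.** Start at $u=e_1$, so that $S(u)\ge c_0$ by (6). Take $r=\lfloor p/2\rfloor-1\ge1$, so that $j\in\{1,2\}$. By (8), condition (9) holds for the least $m$ with $\beta m^r\ge C'\log^2n$, where $C'$ is a large constant. The assumption $\lambda\ge Cn^{\lceil p/2\rceil/2}\log n$ ensures $m\le n$. The total cost is $O(Km^r)=O(\beta^{-1}\log^3n)$.

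**The case $p=3$.** First take one step with $(j,r)=(0,1)$ and $m=\lceil C'\beta^{-2}\log^3n\rceil$. The assumption $\lambda\ge Cn^{3/4}\log n$ ensures $m\le n$ and $\Lambda K\beta^{-1}\log n\le n/36$. For large $C'$, this step yields
$$S(u)\ge\Lambda K\beta^{-1}\log n.$$
Then use $(j,r)=(2,0)$, which is power iteration. By (8), $a^2=\beta S(u)^2/K$, so (9) holds from here on. The total cost is $O(m+K)=O(\beta^{-2}\log^3n)$.

Both algorithms succeed with probability at least $0.98-o(1)$. ∎

### 6.2 Proof of Theorem 2.4

A Hessian algorithm is a slice algorithm that ignores $\langle f,x\rangle$. Append its output as a last request, and apply Proposition 5.2 with $\sigma'=\sigma$ and $s=\delta_0/\beta\le n/4$. If $T+1\le s/128$, its success probability is at most $2e^{-s/128}$. Since at least one query is always needed, $\mathsf{Hess}_3\gtrsim1/\beta$.

For the upper bound, query $e_1,\dots,e_m$ with $m=\lceil C'/\beta\rceil\le n$. Maximize $Y[u,v,v]$ over unit vectors $v$ and unit vectors $u$ in the range of $\Pi_m$, and output the maximizing $v$. By (6), $a=\lambda\|\Pi_m\theta\|\ge20C_0\sqrt n$ for large $C'$. By (7), the maximum is at least $a-C_0\sqrt n$ and at most $a\langle v,\theta\rangle^2+C_0\sqrt n$. Hence $\langle v,\theta\rangle^2\ge0.9$. ∎

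## 7 Conclusion

We determined the gradient complexity of tensor PCA, up to logarithms, for order three and for every even order, down to the conjectured polynomial-time threshold. In this range, unlimited computation saves at most a polylogarithmic factor in the number of gradients.

Two ranges remain open. For odd $p\ge5$, we have no matching bounds when $n^{p/4}\ll\lambda\ll n^{(p+1)/4}$. For $\sqrt n\ll\lambda\ll n^{p/4}$, our gradient lower bounds still hold, but we do not know that they are tight. It would be interesting to learn whether the query complexity jumps at $n^{p/4}$.

## References

1. S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.
2. A. Anandkumar, Y. Deng, R. Ge and H. Mobahi. Homotopy analysis for tensor PCA. *COLT*, 2017.
3. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
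4. G. Ben Arous, R. Gheissari and A. Jagannath. Algorithmic thresholds for tensor PCA. *Ann. Probab.*, 2020.
5. G. Biroli, C. Cammarota and F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA. *J. Phys. A*, 2020.
6. M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
7. A. Damian, E. Nichani, R. Ge and J. D. Lee. Smoothing the landscape boosts the signal for SGD. *NeurIPS*, 2023.
8. R. Dudeja and D. Hsu. Statistical query lower bounds for tensor PCA. *JMLR*, 2021.
9. R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
10. S. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.
11. S. Hopkins, J. Shi and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.
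12. S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
13. R. Meyer, W. Swartworth and D. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. *ICML*, 2025.
14. A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
15. M. Simchowitz, A. El Alaoui and B. Recht. On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv, 2017.
16. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
17. A. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.
18. Y. Wu and K. Zhou. Sharp analysis of power iteration for tensor PCA. *COLT*, 2024.

## Appendix A. Proof of Proposition 5.2

We use the Bakry–Émery criterion and its standard consequences [1, 3]. Suppose a probability measure on a compact connected Riemannian manifold has density proportional to $e^\Phi$, with $\mathrm{Ric}-\nabla^2\Phi\succeq\frac14$. Then it satisfies (2) with an absolute constant $C_1$. Also, every 1-Lipschitz $F$ satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{2t^2}$, and consequently
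$$\mathbb E\exp\big((F-\mathbb EF)^2/16\big)\le\sqrt2. \tag{10}$$

**The posterior.** Condition on the seed. Suppose that orthonormal directions $f_1,\dots,f_j$ have been requested. Let $Q_j$ be the projection onto their orthogonal complement, and set
$$a_j=\langle f_j,x\rangle,\qquad u_j=\sum_{i\le j}a_if_i,\qquad z=Q_jx,\qquad\rho_j^2=n-\|u_j\|^2.$$

The slices reveal exactly $(I-Q_j^{\otimes3})Y'$. By Lemma 3.1, their log-likelihood is, up to a term independent of $x$,
$$\sigma'\langle Y',x^{\otimes3}-z^{\otimes3}\rangle-\tfrac12\sigma'^2(n^3-\rho_j^6).$$
Expand $x=u_j+z$. Given the transcript, $z$ lies on the sphere of radius $\rho_j$ in the range of $Q_j$, with density proportional to $\exp(z^\top M_jz+\langle h_j,z\rangle)$. Here
$$M_j=3\sigma'Q_jY'[u_j]Q_j,\qquad h_j=3\sigma'Q_jY'[u_j,u_j]$$
are both determined by the transcript.

**Additional requests.** Let $k=\lfloor s/128\rfloor$. We make exactly $2k$ requests. At odd steps we make the algorithm's next request, orthonormalized against the earlier directions. At even steps $j$ we request $f_j=h_{j-1}/\|h_{j-1}\|$. Whenever the prescribed vector is zero, or the algorithm has finished, we use any new orthonormal direction.

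Let $\mathcal F$ be generated by the seed and this enlarged transcript. It determines the original transcript. The purpose of the even steps is to ensure that
$$Q_jh_{j-1}=0\quad\text{for even }j. \tag{11}$$

**Regular steps.** Call step $j$ *regular* if
$$\|u_j\|^2\le s,\qquad\|M_j\|_{\rm op}\le1/32,\qquad\|h_j\|\le\sqrt s/8.$$
At a regular step, the sphere has Ricci curvature $(n-j-2)/\rho_j^2\ge1/2$. The spherical Hessian of the exponent has norm at most $4\|M_j\|_{\rm op}+\|h_j\|/\rho_j\le1/4$. So the posterior satisfies (2) and (10).

The same holds with $h_j$ replaced by $th_j$ for $t\in[0,1]$. The mean of $z$ vanishes at $t=0$ by symmetry. Its derivative in $t$ is $\mathrm{Cov}(z)h_j$, and $\mathrm{Cov}(z)\preceq4I$ by (2). Writing $\mathbb E_j$ for the posterior expectation at step $j$, we obtain
$$\|\mathbb E_jz\|\le4\|h_j\|. \tag{12}$$
In particular $\|\mathbb E_jx\|^2\le2s$, so the posterior at a regular step is $s$-tame. It remains to show that step $2k$ is regular with the stated probability.

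**Fluctuations.** Define $\zeta_j=a_j-\mathbb E_{j-1}a_j$ if step $j-1$ is regular, and $\zeta_j=0$ otherwise. Iterating (10) and applying Markov's inequality gives
$$\Pr\Big[\sum_{j\le2k}\zeta_j^2>s/4\Big]\le2^ke^{-s/64}\le e^{-s/128}.$$
Assume from now on that $\sum_j\zeta_j^2\le s/4$ and that $W'$ satisfies the bound in (7). This excludes probability at most $2e^{-s/128}$.

**Growth of the tilt.** Put $\delta=\sigma'^2ns$, and suppose that $\|u_j\|^2\le s$. Separating the signal and the noise in $Y'$ gives
$$\|M_j\|_{\rm op}\le3\sigma'\big(\sigma'sn+C_0\sqrt{ns}\big)=3\delta+3C_0\sqrt\delta.$$
Also $h_j-Q_jh_{j-1}=3\sigma'a_jQ_jY'[u_j+u_{j-1},f_j]$. Since $|a_j|\le\sqrt n$,
$$\|h_j-Q_jh_{j-1}\|\le3\sigma'|a_j|\big(2\sigma's|a_j|\sqrt n+2C_0\sqrt{ns}\big)\le\big(6\delta+6C_0\sqrt\delta\big)|a_j|.$$
Choose $\delta_0$ so that $6\delta_0+6C_0\sqrt{\delta_0}\le1/32$, and set $a_0=a_{-1}=0$. Together with (11), these bounds show that $\|u_j\|^2\le s$ implies
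$$\|M_j\|_{\rm op}\le\tfrac1{32},\qquad\|h_j\|\le\tfrac1{32}\big(|a_j|+|a_{j-1}|\big). \tag{13}$$
In particular, $\|u_j\|^2\le s$ implies that step $j$ is regular.

**Induction.** Step $0$ is regular. Suppose that all steps before $j$ are regular. By (12) and (13), every $i\le j$ satisfies
$$|a_i|\le|\zeta_i|+\tfrac18\big(|a_{i-1}|+|a_{i-2}|\big).$$
Taking Euclidean norms over $i\le j$ gives $\|u_j\|\le\sqrt s/2+\|u_j\|/4$. Hence $\|u_j\|^2\le s$, and step $j$ is regular. ∎

## Appendix B. Proof of Lemma 5.3

Put $D=L^2ns$, $m=\mathbb Ex$ and $\Sigma=\mathrm{Cov}(x)$. Tameness gives $\|m\|^2\le2s$ and $\Sigma\preceq4I$.

Let $G=G(x)$ be the $N\times n$ matrix with rows $R_i[x,x]$, and let
$$\varphi=Gx=\big(\langle R_i,x^{\otimes3}\rangle\big)_{i\le N}.$$
The Jacobian of $\varphi$ is $3G$. We will show that $\|\varphi\|$ has $L^s$ norm $O(\sqrt{sD})$. The lemma then follows from Markov's inequality. Below, $c$ and $v$ denote unit vectors, and "Poincaré" refers to the first inequality in (2).

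**The mean of $G$.** By (R1) and (R4), the matrix $R_c[v]$ has nuclear norm at most $2sL$. Therefore
$$c^\top(\mathbb EG)v=\langle R_c[v],mm^\top+\Sigma\rangle\le2sL+8sL.$$
Since $s\le n$ and $G$ has $n$ columns,
$$\|\mathbb EG\|_{\rm op}^2\lesssim D,\qquad\|\mathbb EG\|^2\lesssim sD. \tag{14}$$

**Second moments of $G$.** Applying Poincaré to each coordinate,
$$\mathbb E\|(G-\mathbb EG)v\|^2\lesssim\sum_i\mathbb E\|R_i[v,x]\|^2\le4\sum_i\|R_i[v]\|^2+\sum_i\|R_i[v,m]\|^2. \tag{15}$$
The first sum is $O(D)$ by (R2). The second equals $\sum_a\sum_i\langle R_i,v\otimes m\otimes e_a\rangle^2$, which is at most $nL^2\|m\|^2\le2D$ by (R1).

Summing (15) over an orthonormal basis of vectors $v$ instead, and using (R3) and (R2), gives
$$\mathbb E\|G-\mathbb EG\|^2\lesssim\sum_i\|R_i\|^2+\sum_i\|R_i[m]\|^2\lesssim sD.$$
Combining these bounds with (14),
$$\|\mathbb EG^\top G\|_{\rm op}\lesssim D,\qquad\mathbb E\|G\|^2\lesssim sD. \tag{16}$$

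**The operator norm of $G$.** Write $\partial_a$ for the derivative in $x_a$. On the sphere of radius $\sqrt n$,
$$\sum_a\|(\partial_aG)^\top c\|^2=4\|R_c[x]\|^2\le4L^2n.$$
Apply Poincaré to each entry of $G^\top G$, and use this bound on each column of $G$:
$$\mathbb E\|G^\top G-\mathbb EG^\top G\|^2\lesssim\mathbb E\sum_a\|(\partial_aG)^\top G\|^2\lesssim L^2n\,\mathbb E\|G\|^2\lesssim D^2.$$
With (16), this yields $\mathbb E\|G\|_{\rm op}^2\lesssim D$.

By (R1), the function $\|G(x)\|_{\rm op}$ has local Lipschitz constant at most $2L\sqrt n$ on the sphere. The second inequality in (2), with $q=s$, gives
$$\big\|\,\|G\|_{\rm op}\big\|_{L^s}\lesssim\sqrt D+L\sqrt{ns}\lesssim\sqrt D. \tag{17}$$

**The norm of $\varphi$.** Poincaré and (16) give $\mathbb E\|\varphi-\mathbb E\varphi\|^2\lesssim sD$. For the mean, write
$$\langle c,\mathbb E\varphi\rangle=c^\top(\mathbb EG)m+\mathbb E\big\langle(G-\mathbb EG)^\top c,\ x-m\big\rangle.$$
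The first term is $O(\sqrt{sD})$ by (14). For the second, Poincaré gives
$$\mathbb E\|(G-\mathbb EG)^\top c\|^2\lesssim\mathbb E\|R_c[x]\|^2\le L^2\|mm^\top+\Sigma\|_{\rm op}\lesssim L^2s.$$
Since $\mathbb E\|x-m\|^2\le n$, Cauchy–Schwarz bounds that term by $O(\sqrt D)$. Hence $\mathbb E\|\varphi\|\lesssim\sqrt{sD}$.

Finally, $\|\varphi\|$ has local Lipschitz constant at most $3\|G\|_{\rm op}$. By (2) and (17),
$$\big\|\,\|\varphi\|\,\big\|_{L^s}\lesssim\mathbb E\|\varphi\|+\sqrt s\,\big\|\,\|G\|_{\rm op}\big\|_{L^s}\lesssim\sqrt{sD}.\qquad∎$$
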